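# Almost Bi-Lipschitz Euclidean Embeddings for Weighted Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

We construct Euclidean embeddings of the probability measures on $\mathbb R^d$ with at most $N$ atoms that preserve the Wasserstein distance up to a logarithmic factor.

Amir and Dym proved that these measures embed injectively in dimension $2Nd+2N-1$, and that no finite-dimensional embedding of them is bi-Lipschitz. We strengthen both results. In the same dimension, we obtain an embedding that is Lipschitz for the 1-Wasserstein distance and contracts it by at most a polylogarithmic factor. For the $p$-Wasserstein distance, dimension $2Nd+O(pN)$ suffices.

We then determine the best exponent of the logarithm to leading order: in dimension $m$ it is $(1+o(1))(N-1)/m$ as $m\to\infty$. In particular, on measures with all weights at least $\varepsilon$, the least distortion in $\mathbb R^m$ grows as a power of $\log(1/\varepsilon)$ with this exponent. The Fourier Sliced-Wasserstein embedding has distortion $\Omega(1/\varepsilon)$ there.

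## 1 Introduction

Weighted point sets arise in attention layers, in graphs with edge weights, and in mixture models. To apply Euclidean methods to them, one needs an embedding of $\mathcal P_{\le N}(\mathbb R^d)$, the probability measures with at most $N$ atoms, into some $\mathbb R^m$. Injectivity ensures that no information is lost. Tasks such as nearest-neighbor search also require that embedded distances be comparable to the Wasserstein distance $\mathcal W_p$.

Amir and Dym (2025) introduced the Fourier Sliced-Wasserstein (FSW) embedding. It is bi-Lipschitz on multisets of size at most $N$, and it is injective on $\mathcal P_{\le N}(\mathbb R^d)$ when $m\ge 2Nd+2N-1$ (their Corollary 4.3 and Theorem 4.1). They also showed that no map from $\mathcal P_{\le N}(\mathbb R^d)$ to $\mathbb R^m$ is bi-Lipschitz (their Theorem 4.4).

For general weights, these results leave open how much distortion is necessary. We measure it as follows. For $\mu\ne\nu$, let $w_{\min}$ be the smallest weight of an atom of $\mu$ or $\nu$, and let $R$ be the diameter of the union of their supports. Put
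$$\Lambda(\mu,\nu)=1+\log\min\Big\{\frac1{w_{\min}},\ \frac{R}{\mathcal W_p(\mu,\nu)}\Big\}\ \ge 1 .$$

**Definition.** A map $E$ into $\mathbb R^m$ is *almost bi-Lipschitz with exponent $\alpha$* if there are $c,C>0$ such that
$$c\,\frac{\mathcal W_p(\mu,\nu)}{\Lambda(\mu,\nu)^{\alpha}}\le\|E(\mu)-E(\nu)\|\le C\,\mathcal W_p(\mu,\nu)\qquad\text{for all }\mu\neq\nu. \tag{1}$$

Such a map is injective. It is bi-Lipschitz on every class whose weights are bounded below, including multisets of size at most $N$. On a bounded domain, it loses only a power of $\log(1/\mathcal W_p)$, however small the weights are.

**Main goal.** Construct almost bi-Lipschitz embeddings of $\mathcal P_{\le N}(\mathbb R^d)$ with the smallest possible dimension and exponent.

**Main results.** Fix $N\ge2$, $d\ge1$ and $1\le p<\infty$.

1. **Stability in near-optimal dimension.** An almost bi-Lipschitz embedding exists in dimension $m_0=2Nd+O(pN)$. For $p=1$ we have $m_0=2Nd+2N-1$, the dimension in which Amir and Dym prove injectivity. For $p=2$ we have $m_0=2Nd+9N-8$ (Theorem 4.1).
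2. **Arbitrarily small exponent.** For each integer $q\geq1$, exponent $1/q$ is attained in dimension $m_0+(q+6)(N-1)$ (Theorem 4.2).
3. **Matching lower bounds.** Every almost bi-Lipschitz embedding has $m\ge Nd+p(N-1)$ and $\alpha\ge (N-1)/m$ (Theorem 4.3). Hence $m_0$ is optimal up to an absolute factor, and the optimal exponent is asymptotic to $(N-1)/m$ (Corollary 4.4).
4. **Weights bounded below.** On measures with weights at least $\varepsilon$, the dimension needed for distortion independent of $\varepsilon$ grows as $\log\log(1/\varepsilon)$ (Corollary 4.5).

These are existence results. Our embeddings are different from FSW, and we do not give an efficient algorithm for them.

## 2 Problem setting

### 2.1 Theoretical background

**Measures and distance.** We write $\mathcal P_k=\mathcal P_{\le k}(\mathbb R^d)$. The *weights* of a measure are the positive masses of its distinct atoms. We abbreviate $\mathcal W_p$ to $W$, so
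$$W(\mu,\nu)^p=\min_\pi\sum_{i,j}\pi_{ij}\|x_i-y_j\|^p ,$$
where $\pi$ ranges over the couplings of the weights of $\mu=\sum_i w_i\delta_{x_i}$ and $\nu=\sum_j v_j\delta_{y_j}$.

**Notation.** When a pair $(\mu,\nu)$ is understood, $W$ and $\Lambda$ denote their values on it, and $\Delta F=F(\mu)-F(\nu)$. Constants, including those in $\lesssim$ and $\asymp$, depend only on $N,d,p$, and on $q$ where it appears. The *distortion* of a map is the product of its Lipschitz constant and that of its inverse.

**Two classical facts.** We use the following.

- For $p>1$ and $n_p=\lfloor p\rfloor+1$, there is a curve $\gamma:[0,1]\to\mathbb R^{n_p}$ with $\|\gamma(x)-\gamma(y)\|\asymp|x-y|^{1/p}$ (Assouad, 1983, Proposition 4.4). For $p=1$ we need no such curve and set $n_1=0$.
- For each $q\ge1$ there is a badly approximable vector $\vartheta\in\mathbb R^q$. This means that $\operatorname{dist}(h\vartheta,\mathbb Z^q)\gtrsim|h|^{-1/q}$ for all nonzero integers $h$ (Schmidt, 1980, Chapter II).

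**Dimensions.** Set
$$s=Nd+p(N-1),\qquad t=Nd+(2n_p+1)(N-1),\qquad m_0=\lfloor s+t\rfloor+1 .$$
Then $s\le t$ and $m_0\le6s$.

### 2.2 Existing embedding methods

Sorting linear projections gives bi-Lipschitz embeddings of multisets of fixed size (Balan et al., 2022), with distortion polynomial in the size (Dym et al., 2025). For general measures, there are Hölder bounds for several embeddings into infinite-dimensional spaces (Letrouit and Mérigot, 2026; Pegoraro, 2026).

FSW handles arbitrary weights in finite dimension, but it does not satisfy (1) for any $\alpha$. To see this, take a unit vector $x$ and
$$\mu=(1-\theta)\delta_0+\theta\delta_x,\qquad \nu=(1-2\theta)\delta_0+2\theta\delta_{x/2}.$$
An FSW coordinate is a multiple of the cosine transform of a projected quantile function, at one frequency. Its values on $\mu$ and $\nu$ are therefore $h(\theta)$ and $h(2\theta)/2$, for a smooth $h$ with $h(0)=0$. The embedded distance is $O(\theta^2)$, whereas $W\ge\theta$.

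Embeddings with logarithmic loss were studied by Olson and Robinson (2010). The closest general result is that of Fukano (2026): a metric space admits such a Euclidean embedding exactly when it satisfies a covering condition called almost homogeneity. On bounded domains, that theorem and our Lemma A.2 give an embedding with some polylogarithmic loss in some dimension. Covering conditions alone cannot give an exponent below $1/2$. Indeed, the doubling Laakso space requires Euclidean distortion $\Omega(\sqrt k)$ on distances of at least $4^{-k}$ (Lang and Plaut, 2001). Our exponents tend to zero because we use the structure of $\mathcal P_N$.

Several of our tools come from earlier work. Gluing charts along a Whitney decomposition follows Seo (2011); see also Bate and Garcia-Pulido (2022) for embeddings of unordered tuples. Our random perturbations are a quantitative form of Whitney's general-position argument, with union bounds in the style of Hunt and Kaloshin (1999). The level-set decomposition in Appendix A.4 is the one underlying the Lovász extension. Our lower bound uses light, distant atoms, as does the impossibility proof of Amir and Dym.

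## 3 Proposed method

An atom of weight $\theta$ at distance $r\theta^{-1/p}$ from the rest of a measure contributes about $r$ to the Wasserstein distance, whatever $\theta$ is. Different orders of magnitude of $\theta$ thus give many separated measures in one small ball. We isolate this effect in a sparse sequence.

**Definition 3.1.** Let $b=1/(4N)$, and let $I_a=(b^{a+2},b^a]$ for integers $a\ge1$. The *weight profile* of $\mu\in\mathcal P_N$ is $\Psi(\mu)=(\Psi_a(\mu))_{a\ge1}$, where
$$\Psi_a(\mu)=\inf\{W(\mu,\tilde\mu):\ \tilde\mu\in\mathcal P_N\text{ has no weight in }I_a\}.$$

Let $\mathcal Y$ be the set of nonnegative sequences supported in a union of $N-1$ sets of the form $\{a,a+1\}$. We give it the sup norm.

**Lemma 3.2** (proof in Appendix A.1). *The map $\Psi:\mathcal P_N\to\mathcal Y$ is 1-Lipschitz. Moreover:*

1. *$\Psi_a(\mu)=0$ unless $\mu$ has a weight in $I_a$, and always $\Psi_a(\mu)\le Ne^{-a/p}\operatorname{diam}(\operatorname{supp}\mu)$.*
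2. *Suppose $\epsilon>0$ and $\Psi_a(\nu)\le\epsilon$ for all $a$ outside a set $\mathcal A$. Then $\nu$ is within $9^N\epsilon$ of a measure in $\mathcal P_N$ whose weights all lie in $(b/2,1]\cup\bigcup_{a\in\mathcal A}I_a$.*

The profile can be compressed to finite dimension.

**Proposition 3.3** (proof in Appendix A.4). *For each integer $q\ge1$ there is a Lipschitz map $\Theta:\mathcal Y\to\mathbb R^{(q+6)(N-1)}$ such that, for every $L\geq 1$ and all $y,y'\in\mathcal Y$ supported in $[1,L]$,*
$$\|y-y'\|_\infty\lesssim L^{1/q}\|\Theta(y)-\Theta(y')\| .$$

Our embedding is
$$E=(G,\ \Theta\circ\Psi). \tag{2}$$
The map $G$ takes values in $\mathbb R^{m_0}$ and records what the profile misses. We build it by induction on the number of atoms. At each stage, we extend the previous map smoothly in suitable charts and then perturb it in one chart at a time. All stages use the same $m_0$ coordinates.

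## 4 Theoretical results

Our first theorem says that $G$ alone is almost bi-Lipschitz, and that adding the profile removes the logarithmic loss entirely.

**Theorem 4.1** (proof in Appendix A.3). *There are a Lipschitz map $G:\mathcal P_{\le N}(\mathbb R^d)\to\mathbb R^{m_0}$ and constants $c,\beta>0$ such that, for all $\mu\ne\nu$,*
$$\|G(\mu)-G(\nu)\|\ge c\,W\Lambda^{-\beta}, \tag{3}$$
$$\|G(\mu)-G(\nu)\|+\|\Psi(\mu)-\Psi(\nu)\|_\infty\ge c\,W. \tag{4}$$

The exponent $\beta$ given by the proof is large. Combining (4) with Proposition 3.3 gives a small one.

**Theorem 4.2** (proof in Appendix A.4). *For each integer $q\ge1$, the map (2) embeds $\mathcal P_{\le N}(\mathbb R^d)$ in dimension $m_0+(q+6)(N-1)$ and is almost bi-Lipschitz with exponent $1/q$.*

Next, we show that little can be gained by any other method, even on a bounded domain and under a weaker requirement.

**Theorem 4.3** (proof in Appendix A.5). *Let $\Omega\subset\mathbb R^d$ be bounded with nonempty interior. Suppose that $E:\mathcal P_{\le N}(\Omega)\to\mathbb R^m$ satisfies (1) for some $\alpha\geq0$, with $\Lambda$ replaced by the larger quantity $1+\log(\operatorname{diam}\Omega/W)$. Then*
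$$m\ge Nd+p(N-1)\qquad\text{and}\qquad\alpha\ge\frac{N-1}{m}.$$

For finite $p$, the exclusion of $\alpha=0$ is the impossibility theorem of Amir and Dym.

**Corollary 4.4.** *Let $\Omega\subseteq\mathbb R^d$ have nonempty interior. Let $\alpha^*(m)$ be the infimum of the exponents of almost bi-Lipschitz maps $\mathcal P_{\le N}(\Omega)\to\mathbb R^m$. For $m>m_1:=m_0+7(N-1)$,*
$$\frac{N-1}{m}\le\alpha^*(m)\le\frac{N-1}{m-m_1}.$$

*Proof.* Apply Theorem 4.3 to a ball in $\Omega$, and Theorem 4.2 with $q=\lfloor(m-m_0)/(N-1)\rfloor-6$. ∎

Let $\mathcal P_N^\varepsilon$ consist of the measures in $\mathcal P_N$ whose weights are at least $\varepsilon$. This class contains all normalized multisets with at most $N$ distinct elements and at most $1/\varepsilon$ elements in total.

**Corollary 4.5.** *Let $0<\varepsilon\le 4^{-N}$ and $L=1+\log(1/\varepsilon)$.*

1. *For $m>m_1$, the least distortion of $\mathcal P_N^\varepsilon$ in $\mathbb R^m$ lies between $cL^{(N-1)/m}$ and $CL^{(N-1)/(m-m_1)}$, where $c,C>0$ do not depend on $\varepsilon$.*
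2. *Distortion independent of $\varepsilon$ is attained in dimension $m_0+O(N\log L)$. It requires dimension $\Omega(\log L)$ as $\varepsilon\to0$.*

*Proof.* Both lower bounds follow from Lemma A.6 with $n=\lfloor\log_4(1/\varepsilon)\rfloor$. On $\mathcal P_N^\varepsilon$ we have $\Lambda\le L$, so Theorem 4.2 gives the first upper bound.

For the second, note that $\Delta\Psi$ is supported in $[1,L]$ and has at most $4(N-1)$ nonzero entries. A restricted isometry matrix with $O(N\log L)$ rows preserves the Euclidean norms of all such vectors up to a factor of two (Baraniuk et al., 2008). Use this matrix in place of $\Theta$ and apply (4). ∎

## 5 Conclusion

Measures with at most $N$ atoms can be embedded in near-optimal dimension with only a logarithmic loss in Wasserstein distance. The loss is accounted for by the orders of magnitude of the weights, and its optimal exponent is asymptotic to $(N-1)/m$.

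We have not determined the exact exponent at a fixed $m$, nor tracked how the multiplicative constants depend on $N$ and $d$. It also remains to attain these guarantees at a computational cost comparable to that of FSW.

## A Proofs

Appendix A.1 gives the basic metric estimates. Appendices A.2 and A.3 construct $G$. Appendix A.4 compresses the profile, and Appendix A.5 proves the lower bounds.

### A.1 Geometry of finitely supported measures

Let $x=(x_1,\dots,x_k)$ be distinct points, with $2\le k\le N$. For a nonempty proper subset $S\subset[k]$, define its *gap* by $g_S=\min_{i\in S,\,j\notin S}\|x_i-x_j\|$. Call $S$ *$r$-isolated* if $g_S>r\operatorname{diam}\{x_i:i\in S\}$. On zero-sum vectors $h\in\mathbb R^k$, define the norm
$$\|h\|_x=\max_S g_S^p|h(S)|,\qquad h(S)=\sum_{i\in S}h_i .$$

**Lemma A.1.**

1. *For probability vectors $w,v$, we have $W(\sum w_i\delta_{x_i},\sum v_i\delta_{x_i})^p\asymp\|w-v\|_x$.*
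2. *Restricting the maximum in $\|h\|_x$ to 2-isolated sets changes it by at most a constant factor.*
3. *There are at most $2k-2$ sets that are 1-isolated.*

*Proof.* (1) Put $h=w-v$. Every coupling moves mass at least $|h(S)|$ across the gap of $S$, which gives the lower bound.

For the upper bound, take a minimum spanning tree of the points. Deleting an edge $e$ cuts off a set $S_e$ whose gap is the length of $e$. The flow on the tree with divergence $h$ carries mass $|h(S_e)|$ along $e$. Decompose this flow into directed paths, each with fewer than $k$ edges. The resulting transport costs at most $k^{p-1}\sum_e g_{S_e}^p|h(S_e)|$.

(2) Given $S$, put $r_j=g_S(4k)^{-j}$ for $1\le j\le k+1$. For each $j$, partition $[k]$ into the components of the graph joining points at distance at most $r_j$. These partitions are nested, so those for $j$ and $j+1$ coincide for some $j\leq k$. Their parts have gap greater than $r_j\gtrsim g_S$ and diameter at most $kr_{j+1}=r_j/4$. Thus the parts are 2-isolated. Since $S$ is a union of parts, the claim follows.

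(3) Suppose $S,T$ are 1-isolated, with $i\in S\cap T$, $j\in S\setminus T$ and $l\in T\setminus S$. Then
$$\|x_i-x_j\|<g_S\le\|x_i-x_l\|<g_T\le\|x_i-x_j\|,$$
which is impossible. So any two 1-isolated sets are nested or disjoint. Such a family has at most $2k-2$ nonempty proper members. ∎

For a finite set $J$ of nonnegative integers, let $\mathcal P[J]$ consist of the measures in $\mathcal P_N$ whose weights all lie in $\bigcup_{j\in J}(2^{-j-1},2^{-j}]$.

**Lemma A.2.** *For $\sigma\in\mathcal P_N$ and $0<\epsilon\le r$, the measures in $\mathcal P[J]$ within $r$ of $\sigma$ can be covered by $C|J|^N(r/\epsilon)^s$ sets of diameter at most $\epsilon$.*

*Proof.* Fix the number of atoms and the dyadic range of each weight. There are at most $N|J|^N$ choices.

An atom in range $j$ lies within $r2^{(j+1)/p}$ of $\operatorname{supp}\sigma$. Round it to a grid of mesh $\epsilon2^{j/p}$. Rounding all atoms moves the measure by $O(\epsilon)$ and leaves $O((r/\epsilon)^{Nd})$ possible supports.

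Fix one such support $x$. By Lemma A.1(1), the weight vectors that occur have diameter $O(r^p)$ in $\|\cdot\|_x$. They lie in an affine space of dimension at most $N-1$. Hence $O((r/\epsilon)^{p(N-1)})$ sets of norm-diameter $\epsilon^p$ cover them. This yields sets of $W$-diameter $O(\epsilon)$, and we finish by rescaling $\epsilon$. ∎

Now let $\mu=\sum_{i=1}^kw_i\delta_{x_i}$ have exactly $k\ge2$ atoms. Put
$$\ell_i=\min_{j\ne i}\|x_i-x_j\|,\qquad\rho^*(\mu)=\min_iw_i^{1/p}\ell_i .$$
Moving a minimizing atom onto its nearest neighbor gives a measure $\bar\mu\in\mathcal P_{k-1}$ with $W(\mu,\bar\mu)\le\rho^*(\mu)$. We call this *merging*. It does not enlarge the support or decrease the smallest weight.

The open balls $D_i$ of radius $\ell_i/2$ about $x_i$ are disjoint. Any mass of $\mu$ that enters or leaves $D_i$ travels at least $\ell_i/2$. Therefore, for every $\tilde\mu\in\mathcal P_N$,
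$$|\tilde\mu(D_i)-w_i|\le w_i\Big(\frac{2W(\mu,\tilde\mu)}{\rho^*(\mu)}\Big)^p,\qquad \operatorname{dist}(x_i,\operatorname{supp}\tilde\mu)\le\ell_i\frac{W(\mu,\tilde\mu)}{\rho^*(\mu)}. \tag{5}$$
The second inequality holds because the mass $w_i$ must reach $\operatorname{supp}\tilde\mu$.

*Proof of Lemma 3.2.* Each $\Psi_a$ is the distance to a nonempty set. It is therefore 1-Lipschitz and vanishes on that set. The largest weight of a measure is at least $1/N>b$, so it lies in no $I_a$. Each other weight lies in at most two windows, and these are consecutive. Thus $\Psi(\mu)\in\mathcal Y$.

Moving all atoms with weight in $I_a$ onto the heaviest atom gives $\Psi_a(\mu)\le(Nb^a)^{1/p}\operatorname{diam}(\operatorname{supp}\mu)$. This proves part 1.

For part 2, put $\nu_0=\nu$ and $\epsilon_i=9^i\epsilon$. As long as $\nu_i$ has at least two atoms and $\rho^*(\nu_i)\le8\epsilon_i$, merge to obtain $\nu_{i+1}$. The process stops at some $i<N$, with $W(\nu,\nu_i)\le\epsilon_i-\epsilon$. Hence $\Psi_a(\nu_i)\le\epsilon_i$ for $a\notin\mathcal A$.

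Suppose $\nu_i$ has a weight $w\le b/2$. Then it has at least two atoms, so $\rho^*(\nu_i)>8\epsilon_i$. By (5), every measure in $\mathcal P_N$ within $2\epsilon_i$ of $\nu_i$ has a weight in $[w/(2N),2w]$. Choose $a\ge1$ with $b^{a+1}<2w\le b^a$. Then $[w/(2N),2w]\subset I_a$, so $\Psi_a(\nu_i)\ge2\epsilon_i$. Thus $a\in\mathcal A$ and $w\in I_a$. ∎

### A.2 Charts and admissible maps

Fix $2\le k\le N$. All balls of measures in this subsection are open balls in $\mathcal P_k$. Put
$$U=\mathcal P_k\setminus\mathcal P_{k-1},\qquad \rho(\mu)=\operatorname{dist}(\mu,\mathcal P_{k-1}).$$
The function $\rho$ is 1-Lipschitz. A measure in $\mathcal P_{k-1}$ misses one of the balls $D_i$, so (5) gives $\rho\le\rho^*\le2\rho$ on $U$. For $\mu\in\mathcal P_{k-1}$ we now set $\bar\mu=\mu$. Then $W(\mu,\bar\mu)\le2\rho(\mu)$ throughout $\mathcal P_k$.

For $\sigma=\sum w_i^0\delta_{x_i^0}\in U$, write $\rho_\sigma=\rho(\sigma)$. Let $V_\sigma$ and $B_\sigma$ be the balls about $\sigma$ of radii $\rho_\sigma/100$ and $\rho_\sigma/500$. Below, $\ell_i$, gaps and isolated sets refer to $\sigma$.

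By (5), each $\mu\in V_\sigma$ has a unique labeling $\mu=\sum w_i\delta_{x_i}$ with
$$\|x_i-x_i^0\|\le\ell_i/100,\qquad|w_i-w_i^0|\le w_i^0/50. \tag{6}$$
In particular, its pairwise distances are within 2% of those of $\sigma$. Its weights lie in boundedly many dyadic ranges determined by $\sigma$. By Lemma A.2,
$$V_\sigma\text{ is covered by }C\delta^{-s}\text{ sets of diameter at most }\delta\rho_\sigma\qquad(0<\delta\le1). \tag{7}$$

Define $u_\sigma(\mu)$ to be the vector with the three blocks
$$\Big(\frac{(w_i^0)^{1/p}(x_i-x_i^0)}{\rho_\sigma}\Big)_{i},\qquad
\Big(\frac{g_S^p\,(w-w^0)(S)}{\rho_\sigma^p}\Big)_{S},\qquad
\Big(\frac{g_S\,[\gamma(w(S))-\gamma(w^0(S))]}{\rho_\sigma}\Big)_{S\text{ 1-isolated}} .$$
The third block is omitted when $p=1$. The second lies in a fixed subspace of dimension $k-1$. By Lemma A.1(3), $u_\sigma$ thus takes values in a Euclidean space $H_\sigma$ of dimension at most $t$. Let $\hat u_\sigma$ be obtained from $u_\sigma$ by setting the third-block entries to zero for the sets that are not 2-isolated.

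**Lemma A.3.**

1. *For $\mu=\sum w_i\delta_{x_i}$ and $\nu=\sum v_i\delta_{y_i}$ in $V_\sigma$,*
$$W^p\asymp\sum_iw_i^0\|x_i-y_i\|^p+\|w-v\|_{x^0},\qquad \|\Delta u_\sigma\|\asymp\|\Delta\hat u_\sigma\|\asymp W/\rho_\sigma .$$
2. *If $B_\sigma$ meets $B_{\sigma'}$, then $\rho_\sigma\asymp\rho_{\sigma'}$ and $B_\sigma\subset V_{\sigma'}$. Moreover, $\hat u_{\sigma'}=T\circ u_\sigma$ on $B_\sigma$, for an affine map $T$ whose linear part has norm $O(1)$.*

*Proof.* (1) The atom of $\nu$ nearest to $x_i$ is $y_i$, so $W^p\ge\sum w_i\|x_i-y_i\|^p$. For each $S$, every coupling moves mass at least $|(w-v)(S)|$ over a distance of at least $0.98g_S$. These two facts give the lower bound on $W^p$. For the upper bound, move each $x_i$ to $y_i$, and then change the weights using Lemma A.1(1).

For $p=1$, the coordinate estimates follow at once. For $p>1$, the difference of the third blocks has norm $\asymp\|w-v\|_{x^0}^{1/p}/\rho_\sigma$, for both $u_\sigma$ and $\hat u_\sigma$, by Lemma A.1(2). The second block contributes $O((W/\rho_\sigma)^p)=O(W/\rho_\sigma)$.

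(2) Since $\rho$ is 1-Lipschitz, $\rho_\sigma/\rho_{\sigma'}\in[499/501,501/499]$. The inclusion follows from the triangle inequality.

Label $\sigma$ as an element of $V_{\sigma'}$. By (6), the $i$-th atom of any $\mu\in B_\sigma$ is then within $\ell_i'/2$ of the $i$-th atom of $\sigma'$. So the two labelings agree on $B_\sigma$. The weights and pairwise distances of $\sigma$ are within 2% of those of $\sigma'$. In particular, a set that is 2-isolated for $\sigma'$ is 1-isolated for $\sigma$. Each retained entry of $\hat u_{\sigma'}$ is therefore a bounded multiple of the corresponding entry of $u_\sigma$, plus a constant. ∎

Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals 1 on $(-\infty,1]$ and 0 on $[2,\infty)$. On $V_\sigma$, define
$$\chi_\sigma=\psi(\|\hat u_\sigma\|^2/\eta_1^2),\qquad\phi_\sigma=\rho_\sigma\chi_\sigma\cdot(1,\hat u_\sigma)\in\mathbb R\oplus H_\sigma ,$$
and extend both by zero to $\mathcal P_k$. By Lemma A.3(1), we can choose constants $\eta_1>0$ and $0<\eta<1/2000$ such that

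- $\chi_\sigma$ vanishes outside the ball of radius $\rho_\sigma/1000$ about $\sigma$;
- $\chi_\sigma=1$ on the ball of radius $2\eta\rho_\sigma$ about $\sigma$.

Let $\mathcal N\subset U$ be a maximal set whose distinct elements satisfy $W(\sigma,\sigma')\ge\eta\min(\rho_\sigma,\rho_{\sigma'})$. The balls of radius $\eta\rho_\sigma$ about its elements cover $U$. By (7) and Lemma A.3(2), each $B_\sigma$ meets at most $M=O(1)$ of the balls $B_{\sigma'}$ with $\sigma'\in\mathcal N$. Since $U$ is separable, $\mathcal N$ is countable.

Suppose we are given an $O(1)$-Lipschitz map $G_{k-1}:\mathcal P_{k-1}\to\mathbb R^{m_0}$. Extend it to a map $F_0$ on $\mathcal P_k$ by setting
$$F_0(\mu)=\frac{\sum_{\sigma\in\mathcal N}\chi_\sigma(\mu)\,G_{k-1}(\bar\sigma)}{\sum_{\sigma\in\mathcal N}\chi_\sigma(\mu)}\qquad(\mu\in U).$$
Call a map *admissible* if it has the form $F=F_0+\sum_{\sigma\in\mathcal N}A_\sigma\phi_\sigma$, with linear maps $A_\sigma$ of norm at most 1. Every admissible map extends $G_{k-1}$.

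**Lemma A.4.** *The following hold, with constants independent of the admissible map $F$ and of $\sigma\in\mathcal N$.*

1. *On $B_\sigma$, we have $(F,\phi_\sigma)=\mathrm{const}+\rho_\sigma\,f\circ u_\sigma$, where $f$ is smooth on $H_\sigma$ and has first and second derivatives of norm $O(1)$.*
2. *$F$ and $\phi_\sigma$ are $O(1)$-Lipschitz.*
3. *For all $\mu\in U$ and $\nu\in\mathcal P_k$, some $\sigma\in\mathcal N$ satisfies $\|\Delta\phi_\sigma\|\gtrsim\min(W,\rho(\mu))$.*

*Proof.* (1) At most $M$ indices $\sigma'$ contribute on $B_\sigma$. By Lemma A.3(2), their functions $\chi_{\sigma'}$ and $\phi_{\sigma'}/\rho_\sigma$ are functions of $u_\sigma$ with bounded $C^2$ norms. Also $\|G_{k-1}(\bar\sigma')-G_{k-1}(\bar\sigma)\|\lesssim\rho_\sigma$. The denominator in $F_0$ is at least 1. Division by it can therefore be written using a fixed smooth function that equals $1/x$ for $x\ge1$. Subtracting $G_{k-1}(\bar\sigma)$ from $F$ gives the claim.

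(2) Assume $\rho(\mu)\ge\rho(\nu)$. If $W<\eta\rho(\mu)/2$, then both measures lie in one $B_\sigma$, and we apply part 1 and Lemma A.3(1).

Otherwise $\rho(\mu),\rho(\nu)\lesssim W$. The definition of $F$ gives $\|F(\mu)-G_{k-1}(\bar\mu)\|\lesssim\rho(\mu)$, and likewise for $\nu$. Hence $\|\Delta F\|\lesssim W$.

For every $A$ of norm at most 1, the map $A\phi_\sigma$ is a difference of admissible maps. So $\phi_\sigma$ is $O(1)$-Lipschitz as well.

(3) Choose $\sigma$ with $\chi_\sigma(\mu)=1$. If $\chi_\sigma(\nu)=0$, the first coordinate of $\Delta\phi_\sigma$ is $\rho_\sigma\asymp\rho(\mu)$. Otherwise $\nu\in V_\sigma$, and
$$\Delta\hat u_\sigma=\big(\hat u_\sigma(\mu)-\chi_\sigma(\nu)\hat u_\sigma(\nu)\big)-\big(1-\chi_\sigma(\nu)\big)\hat u_\sigma(\nu).$$
Since $\hat u_\sigma$ is bounded, this gives $W\asymp\rho_\sigma\|\Delta\hat u_\sigma\|\lesssim\|\Delta\phi_\sigma\|$. ∎

### A.3 Almost bi-Lipschitzness

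We prove (3) and (4) together. For a pair of distinct measures, put
$$\operatorname{sep}_0(F)=\frac{\|\Delta F\|}{W},\qquad \operatorname{sep}_1(F)=\frac{\|\Delta F\|+\|\Delta\Psi\|_\infty}{W},\qquad\Lambda_0=\Lambda,\qquad\Lambda_1=1 .$$
The key step is that one perturbation separates all the pairs that it affects.

**Lemma A.5.** *There are constants $c,\kappa>0$ with the following property. For every admissible $F$ and every $\sigma\in\mathcal N$, there is a linear map $A$ with $\|A\|\le1$ such that, for $j=0,1$ and all distinct $\mu,\nu\in\mathcal P_k$,*
$$\operatorname{sep}_j(F+A\phi_\sigma)\ge c\Big(\frac{\|\Delta\phi_\sigma\|}{W\Lambda_j}\Big)^{\kappa}.$$

*Proof.* Write $\phi=\phi_\sigma$. For $K\ge1$ and $0<\delta\le1/2$, let $Z_j(K,\delta)$ be the set of pairs that satisfy $\|\Delta\phi\|\ge W/K$ and, in addition,
$$\Lambda\le K\quad\text{if }j=0,\qquad\qquad\|\Delta\Psi\|_\infty\le\delta W\quad\text{if }j=1 .$$

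**Claim.** The vectors $(\Delta F,\Delta\phi)/\|\Delta\phi\|$ arising from $Z_j(K,\delta)$ can be covered by
$$CK^N\log^N(2/\delta)\,\delta^{-(s+t)}$$
sets of diameter at most $CK^4\delta$.

Exchanging $\mu$ and $\nu$ only changes the sign of the vector, so we may assume $\chi_\sigma(\mu)\ne0$. We will use that the normalization $(x,y)\mapsto(x,y)/\|y\|$ is $O(K^3)$-Lipschitz on the set
$$\{(x,y):\ \|(x,y)\|\lesssim K,\ \|y\|\gtrsim1/K\}. \tag{8}$$

*Pairs with $\nu\in B_\sigma$.* Write $u=u_\sigma(\nu)$ and $u_\sigma(\mu)=u+re$, where $\|e\|=1$ and $0<r\asymp W/\rho_\sigma\lesssim1$. By Lemma A.4(1),
$$\frac{(\Delta F,\Delta\phi)}{\rho_\sigma r}=\int_0^1Df(u+\theta re)\,e\,d\theta .$$
This vector lies in (8) and is an $O(1)$-Lipschitz function of $(u,e,r)$. At resolution $\delta$, there are $O(\delta^{-s})$ choices of $u$, by (7). There are $O(\delta^{-(t-1)})$ choices of $e$ and $O(\delta^{-1})$ choices of $r$. This proves the claim for these pairs.

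*Pairs with $\nu\notin B_\sigma$.* Here $\rho_\sigma\lesssim W\le K\|\Delta\phi\|\lesssim K\rho_\sigma$. Thus $(\Delta F,\Delta\phi)/\rho_\sigma$ lies in (8). We show that $\nu$ is within $O(\delta W)$ of $\mathcal P[J]$, for a set $J$ that is independent of the pair and has size $O(K\log(2/\delta))$.

- Let $j=0$. Either all weights of $\nu$ are at least $e^{-K}$, or $R\le e^KW$. In the second case, move the atoms of weight below $(\delta e^{-K})^p$ onto the heaviest atom. This moves $\nu$ by $O(\delta W)$. In both cases, the first $O(K+\log(1/\delta))$ dyadic ranges suffice.
- Let $j=1$. By (6) and Lemma 3.2(1), $\Psi(\mu)$ is supported in a set $\mathcal A$ of size $O(1)$ that depends only on $\sigma$. Outside $\mathcal A$ we have $\Psi_a(\nu)\le\delta W$. Lemma 3.2(2) now gives a set $J$ of size $O(1)$.

By Lemma A.2, the possible $\nu$ are covered by $O(|J|^N\delta^{-s})$ sets of diameter $O(K\delta\rho_\sigma)$. By (7), the possible $\mu$ are covered by $O(\delta^{-s})$ sets of diameter at most $\delta\rho_\sigma$. Since $F$ and $\phi$ are Lipschitz and $2s\le s+t$, the claim follows.

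Now draw $A:\mathbb R\oplus H_\sigma\to\mathbb R^{m_0}$ uniformly from the Frobenius unit ball. For each unit vector $y$, the vector $Ay$ has density $O(1)$.

Suppose some pair in $Z_j(K,\delta)$ satisfies $\|\Delta F+A\Delta\phi\|\le\delta W$. Its normalized vector $(x,y)$ then satisfies $\|x+Ay\|\le K\delta$. Fix in advance one normalized vector from each covering set. One of these representatives $(x',y')$ must satisfy $\|x'+Ay'\|\lesssim K^4\delta$. By a union bound, this event has probability at most
$$CK^{N+4m_0}\log^N(2/\delta)\,\delta^{\,m_0-s-t}.$$

Recall that $m_0>s+t$. Set $\delta_K=c_0K^{-\kappa}$, with $\kappa$ large and $c_0$ small. Then these probabilities sum to less than 1 over $j=0,1$ and $K=1,2,4,\dots$. Fix an $A$ for which none of the events occurs.

Given a pair with $\Delta\phi\ne0$, let $K$ be the least power of two that is at least $\max(W/\|\Delta\phi\|,\Lambda_j)$. Since $\phi$ is Lipschitz, $K\lesssim W\Lambda_j/\|\Delta\phi\|$. If $\operatorname{sep}_j(F+A\phi)\le\delta_K$, the pair would belong to $Z_j(K,\delta_K)$ and cause an excluded event. Hence $\operatorname{sep}_j(F+A\phi)>\delta_K$, as required. ∎

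*Proof of Theorem 4.1.* We construct Lipschitz maps $G_k:\mathcal P_k\to\mathbb R^{m_0}$ such that
$$\operatorname{sep}_j(G_k)\ge c_k\Lambda_j^{-\beta_k}\qquad(j=0,1) \tag{9}$$
for all distinct pairs in $\mathcal P_k$. Then $G=G_N$ proves the theorem. For $k=1$, take $G_1(\delta_x)=(x,0)$.

Given $G_{k-1}$, use the construction of Appendix A.2 and enumerate $\mathcal N=\{\sigma_1,\sigma_2,\dots\}$. Define $F_n=F_{n-1}+A_n\phi_{\sigma_n}$, choosing $A_n$ by Lemma A.5. The sequence is eventually constant at each measure. Its limit $G_k$ is admissible, hence Lipschitz.

Fix a pair and $j\in\{0,1\}$. Put $\theta=c_*\Lambda_j^{-\beta_{k-1}}$, where $c_*\le1/8$ is a small constant.

*Case 1: $\rho(\mu),\rho(\nu)\le\theta W$.* Then $W(\bar\mu,\bar\nu)\ge W/2$. By the properties of merging, $\Lambda(\bar\mu,\bar\nu)\le\Lambda+\log2\le2\Lambda$. The maps $G_k$ and $\Psi$ are Lipschitz, and $G_k$ extends $G_{k-1}$. Therefore
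$$\operatorname{sep}_j(G_k)\ge\tfrac12c_{k-1}(2\Lambda_j)^{-\beta_{k-1}}-C\theta .$$
For sufficiently small $c_*$, this is a bound of the form (9).

*Case 2: $\max(\rho(\mu),\rho(\nu))>\theta W$.* Put $\tau_n=\|\Delta\phi_{\sigma_n}\|/W$ and $e_n=\operatorname{sep}_j(F_n)$. By Lemma A.4(3), $\tau_{n_0}\gtrsim\theta$ for some $n_0$. Lemma A.5 gives $e_{n_0}\gtrsim(\theta/\Lambda_j)^\kappa$.

At every later step,
$$e_n\ge\max\{e_{n-1}-\tau_n,\ c(\tau_n/\Lambda_j)^\kappa\}\ge\min\Big\{\frac{e_{n-1}}2,\ c\Big(\frac{e_{n-1}}{2\Lambda_j}\Big)^\kappa\Big\}.$$
The second inequality follows by comparing $\tau_n$ with $e_{n-1}/2$. Moreover, $e_n=e_{n-1}$ whenever $\tau_n=0$, and at most $2M$ of the $\tau_n$ are nonzero. Applying the displayed inequality at most $2M$ times gives (9), with constants independent of the pair. ∎

### A.4 Compressing the weight profile

*Proof of Proposition 3.3.* Put $n=2(N-1)$. For $y\in\mathcal Y$, order the entries as $y_{(1)}\ge y_{(2)}\ge\cdots$, breaking ties by index. For $1\le j\le n$, let $S_j$ be the set of indices of the first $j$ entries, and let $\lambda_j=y_{(j)}-y_{(j+1)}$. Then
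$$y=\sum_{j=1}^n\lambda_j\mathbf 1_{S_j}. \tag{10}$$
Primes will denote the corresponding objects for $y'$. Each $\lambda_j$ is 2-Lipschitz, and
$$S_j\ne S_j'\quad\Longrightarrow\quad\lambda_j+\lambda_j'\le2\|y-y'\|_\infty . \tag{11}$$
Indeed, if $a\in S_j\setminus S_j'$ and $a'\in S_j'\setminus S_j$, then $\lambda_j\le y_a-y_{a'}$ and $\lambda_j'\le y'_{a'}-y'_a$.

Let $a_{j,1}<\dots<a_{j,j}$ be the elements of $S_j$. For $j\le l$, the *pattern* $\pi_{jl}$ records which ranks $i$ satisfy $a_{l,i}\in S_j$ and which satisfy $a_{l,i+1}=a_{l,i}+1$. There are finitely many patterns, and we assign them orthonormal vectors $e_\pi$. Let $\omega(a)\in[0,1)^q$ be the coordinatewise fractional part of $a\vartheta$, with $\vartheta$ as in Section 2.1. Define
$$\Pi(y)=\big(\min(\lambda_j,\lambda_l)\,e_{\pi_{jl}}\big)_{j\le l\le n},\qquad\Gamma(y)=\big(\lambda_j\,\omega(a_{j,i})\big)_{i\le j\le n}.$$
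Both maps are Lipschitz by (11). We will set $\Theta=(A_1\Pi,A_2\Gamma)$ for suitable linear maps $A_1,A_2$.

*Choice of $A_1$.* Once the patterns and the order of the $\lambda_j$ are fixed, $\Pi(y)$ is linear in $\lambda$. Its image thus lies in finitely many subspaces of dimension at most $n$. A generic linear map $A_1$ into $\mathbb R^{2n}$ is injective on the sum of any two of them. Consequently,
$$\epsilon:=\|\Pi(y)-\Pi(y')\|\lesssim\|A_1\Pi(y)-A_1\Pi(y')\| . \tag{12}$$

*Choice of $A_2$.* The diagonal blocks of $\Pi$ give $|\lambda_j-\lambda_j'|\le\epsilon$. Let $\mathcal J=\{j:\lambda_j>\epsilon\}$, and define
$$v_{j,i}=\begin{cases}\lambda_j\big(\omega(a_{j,i})-\omega(a'_{j,i})\big),&j\in\mathcal J,\\0,&j\notin\mathcal J.\end{cases}$$
Then $\|\Gamma(y)-\Gamma(y')-v\|\lesssim\epsilon$. We show that $v$ lies in a fixed semialgebraic cone of dimension at most $n'=n+q(N-1)$.

We may assume $\mathcal J\ne\emptyset$. Let $l=\max\mathcal J$. For $j\in\mathcal J$ we have $\min(\lambda_j,\lambda_l)>\epsilon$, which forces $\pi_{jl}=\pi'_{jl}$. The increasing bijection $S_l\to S_l'$ therefore sends $a_{j,i}$ to $a'_{j,i}$ for all $j\in\mathcal J$. It is also a translation on each maximal run of consecutive integers in $S_l$. Since $S_l\subset\operatorname{supp}y$, there are at most $N-1$ runs.

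On a run translated by $h$, the vectors $\omega(a)-\omega(a+h)$ lie in $(-1,1)^q$ and agree modulo $\mathbb Z^q$. Hence
$$v_{j,i}=\tilde\lambda_j\,(\xi_{r(j,i)}+\zeta_{j,i}) \tag{13}$$
for some $\tilde\lambda\in\mathbb R^n$, some $\xi_1,\dots,\xi_{N-1}\in\mathbb R^q$, indices $r(j,i)\in[N-1]$, and vectors $\zeta_{j,i}\in\{-1,0,1\}^q$. There are finitely many choices of $r$ and $\zeta$. So all vectors of the form (13) make up a semialgebraic cone of dimension at most $n'$.

The closure of this cone meets the unit sphere in a compact semialgebraic set $\Sigma$ of dimension at most $n'-1$ (Bochnak et al., 1998, Section 2.8). For each $z\in\Sigma$, the condition $A_2z=0$ has codimension $n'$ among linear maps into $\mathbb R^{n'}$. Thus a generic such $A_2$ vanishes nowhere on $\Sigma$. By compactness,
$$\|v\|\lesssim\|A_2v\|\lesssim\|A_2\Gamma(y)-A_2\Gamma(y')\|+\epsilon . \tag{14}$$

*The lower bound.* Let $y,y'$ be supported in $[1,L]$. For $j\in\mathcal J$, both $\lambda_j$ and $\lambda_j'$ are positive, so $S_j,S_j'\subset[1,L]$. If these two sets differ, the choice of $\vartheta$ gives $\|v\|\gtrsim\lambda_jL^{-1/q}$. By (10), (12) and (14),
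$$\|y-y'\|_\infty\lesssim\epsilon+\sum_{j\in\mathcal J:\ S_j\ne S_j'}\lambda_j\lesssim\epsilon+L^{1/q}\|v\|\lesssim L^{1/q}\|\Theta(y)-\Theta(y')\| .$$
The output dimension is $2n+n'=(q+6)(N-1)$. ∎

*Proof of Theorem 4.2.* The map $E=(G,\Theta\circ\Psi)$ is Lipschitz. Fix a pair, and put $L=L_0\Lambda$ for a large constant $L_0\ge2p$.

Consider the entries of $\Psi(\mu)$ and $\Psi(\nu)$ with index $a>L$. If $\Lambda=1+\log(1/w_{\min})$, they vanish, because $b^a<w_{\min}$. Otherwise $R\le e^\Lambda W$, and Lemma 3.2(1) bounds them by $Ne^{-L/(2p)}W$.

Truncating the two profiles to $[1,L]$ keeps them in $\mathcal Y$. Apply Proposition 3.3 to the truncations, and use that $\Theta$ is Lipschitz. Together with (4), this gives
$$W\lesssim\|\Delta G\|+\|\Delta\Psi\|_\infty\lesssim L^{1/q}\|\Delta E\|+L^{1/q}e^{-L/(2p)}W .$$
Since $L\ge L_0$, the last term can be absorbed into the left side when $L_0$ is large. Hence $W\lesssim\Lambda^{1/q}\|\Delta E\|$. ∎

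### A.5 Lower bounds

**Lemma A.6.** *For each integer $n\ge N$ there is a family of measures in $\mathcal P_N$, supported in the closed unit ball, with weights at least $4^{-n}$ and pairwise distances $\asymp4^{-n/p}$, with the following property. If the family embeds in $\mathbb R^m$ with distortion $K$, then*
$$\binom n{N-1}\le(CK)^m .$$

*Proof.* Fix a unit vector $e$. Put $r=4^{-n/p}$ and $x_a=r4^{a/p}e$ for $a\in[n]$. For each $S\subset[n]$ of size $N-1$, let
$$\mu_S=\Big(1-\sum_{a\in S}4^{-a}\Big)\delta_0+\sum_{a\in S}4^{-a}\delta_{x_a}.$$
Then $W(\mu_S,\delta_0)=(N-1)^{1/p}r$. If $a\in S\setminus S'$, the point $x_a$ is at distance at least $(1-4^{-1/p})\|x_a\|$ from $\operatorname{supp}\mu_{S'}$. Hence $W(\mu_S,\mu_{S'})\ge(1-4^{-1/p})r$.

Scale the embedding to be 1-Lipschitz. The images then lie in a ball of radius $O(r)$ and are $\Omega(r/K)$-separated. Comparing volumes proves the lemma. ∎

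*Proof of Theorem 4.3.* Here constants may also depend on $E$, $\alpha$ and $\Omega$. After translating and scaling, we may assume that $\Omega$ contains the closed unit ball.

On the family of Lemma A.6, the map $E$ has distortion $O(n^\alpha)$. Thus $\binom n{N-1}=O(n^{\alpha m})$. Letting $n\to\infty$ gives $\alpha m\ge N-1$.

For the dimension bound, fix a measure $\sigma$ with $N$ atoms in the interior of $\Omega$. Within a small fixed neighborhood of its parameters, let the positions range over a grid of mesh $\epsilon$, and let the first $N-1$ weights range over a grid of mesh $\epsilon^p$. By Lemma A.3(1), this gives at least $c\epsilon^{-s}$ measures that are $c\epsilon$-separated.

Their images are bounded and $c'\epsilon/\log^\alpha(1/\epsilon)$-separated. Comparing volumes gives
$$\epsilon^{-s}=O\big(\epsilon^{-m}\log^{\alpha m}(1/\epsilon)\big).$$
Letting $\epsilon\to0$ yields $m\ge s=Nd+p(N-1)$. ∎
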